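\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wb}{\overline{w}}

\begin{document}

\title{A Short Contraction Proof of Convergence for\\ Hybrid Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid hierarchical federated learning (HHFL), introduced by Liu, Xue, Xu, Liu, and Lu, lets a client exchange models with several edge servers at once. Its main guarantee is an $O(1/t)$ bound for smooth, strongly convex losses. Bounds of this type are normally proved through a perturbed descent lemma for the averaged model. We give a short, self-contained proof that needs no such lemma. Each local gradient step is a contraction, and these steps fix the optimum on average. Jensen's inequality and the variance identity then give the error recursion directly. The resulting constant is smaller than the original one: the heterogeneity gap disappears, and the dependence on the number of edge rounds is polynomial rather than exponential. The original theorem is stated with the denominator $\beta\mu+1$ but derived with $\beta\mu-1$. We prove the second form in all cases, and the first whenever a cloud round contains at least two local steps. For a single local step, we determine exactly which learning rates make the first form valid.
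\end{abstract}

\begin{IEEEkeywords}
Federated learning (FL); Hierarchical federated learning (HFL); Convergence analysis; Contraction.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model by averaging models that clients update on their own data \cite{mcmahan}. In large wireless networks, hierarchical FL (HFL) divides this averaging between edge servers (ESs) and a cloud server (CS) \cite{hfl}. Liu \emph{et al.} \cite{hhfl} recently proposed hybrid HFL (HHFL), in which a client covered by several ESs communicates with all of them. Their main theorem says that the expected optimality gap after $t$ local steps is $O(1/t)$, with an explicit constant.

The difficulty in such a theorem is that different clients evaluate different gradients at different points. The standard response is a \emph{perturbed descent lemma}, which treats the averaged update as an inexact gradient step and estimates the resulting errors through loss values \cite{stich,li,qu,koloskova,field}. The proof in \cite{hhfl} imports this lemma from \cite{li}. It then adds a case analysis of the aggregation weights and a long estimate of the client drift.

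We show that the perturbed descent lemma can be dropped. We compare each client's gradient step with the step that the same client would take from the global optimum, and we average only afterwards. Every comparison then involves a single loss function, so a textbook contraction estimate is enough. This paper contributes the following.
\begin{enumerate}
\item We derive the error recursion from one identity and one use of Jensen's inequality. Two short lemmas and a one-line induction complete the proof, and no FL result is imported.
\item We obtain the theorem of \cite{hhfl} under its own hypotheses, with a smaller constant.
\item We settle a sign discrepancy between the statement and the derivation of that theorem.
\end{enumerate}

Section~\ref{sec:prelim} states the algorithm and the target bound. Section~\ref{sec:design} explains the idea, and Section~\ref{sec:analysis} carries it out and compares it with earlier proofs. Section~\ref{sec:example} evaluates the bound on an exactly solvable instance. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and conclude.

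\section{Preliminaries and Models}\label{sec:prelim}
This section fixes the setting, mostly in the notation of \cite{hhfl}.

\subsection{The HHFL Algorithm}
There are $K$ clients and $N$ ESs. Client $i$ has a differentiable loss $F_i:\mathbb{R}^d\to\mathbb{R}$ and a weight $p_i>0$, with $\sum_i p_i=1$. The objective is $F=\sum_i p_iF_i$. Client $i$ reaches a nonempty set $S_i$ of ESs. ES $n$ covers the nonempty set $C_n=\{i:n\in S_i\}$ and has weight $\lozenge_n=\sum_{i\in C_n}p_i/|S_i|$.

Fix integers $E,G\ge1$. All clients start from the same deterministic model $w^0$. At step $t\ge0$, client $i$ draws a stochastic gradient $g_i^t$ and computes
\[
v_i^{t+1}=w_i^t-\eta_tg_i^t .
\]
If $E\nmid t+1$, then $w_i^{t+1}=v_i^{t+1}$. Otherwise, the following operations are applied in order.
\begin{enumerate}
\item \emph{Edge aggregation:} $w_{(n)}^{t+1}=\lozenge_n^{-1}\sum_{i\in C_n}(p_i/|S_i|)\,v_i^{t+1}$.
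\item \emph{Cloud aggregation,} only if $GE\mid t+1$: all ES models are replaced by $\sum_n\lozenge_nw_{(n)}^{t+1}$.
\item \emph{Client aggregation:} $w_i^{t+1}=|S_i|^{-1}\sum_{n\in S_i}w_{(n)}^{t+1}$.
\end{enumerate}
Given the history before step $t$, the vectors $g_1^t,\dots,g_K^t$ are independent and have means $\nabla F_i(w_i^t)$. This is the usual sampling model, on which the lemmas that \cite{hhfl} takes from \cite{li} also rely. We write $\varepsilon_i^t=g_i^t-\nabla F_i(w_i^t)$. The \emph{virtual global model} is $\wb^t=\sum_ip_iw_i^t$.

\subsection{The Target Bound}
The following hold for all clients $i$, all steps $t$, and all $x,y\in\mathbb{R}^d$, with $0<\mu\le L$.
\begin{itemize}
\item \textit{Assumption 1:} $F_i(y)\le F_i(x)+\langle\nabla F_i(x),y-x\rangle+\frac L2\|y-x\|^2$.
\item \textit{Assumption 2:} $F_i(y)\ge F_i(x)+\langle\nabla F_i(x),y-x\rangle+\frac\mu2\|y-x\|^2$.
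\item \textit{Assumption 3:} $\EE\|\varepsilon_i^t\|^2\le\sigma_i^2$.
\item \textit{Assumption 4:} $\EE\|g_i^t\|^2\le H^2$.
\end{itemize}
As in \cite{li}, Assumptions 3 and 4 are required only along the iterates. A gradient bound on all of $\mathbb{R}^d$ would contradict Assumption~2 \cite{nguyen}. The learning rate is
\begin{equation}\label{eq:rate}
\eta_t=\frac{\beta}{t+\alpha},\qquad \beta>\frac1\mu,\qquad \alpha\ge E,\qquad \eta_0\le\min\Big\{\frac1\mu,\frac1{4L}\Big\}.
\end{equation}
We put $b=\beta\mu$. Then \eqref{eq:rate} gives $b>1$ and $\alpha\ge4L\beta\ge4b$.

Let $w^\star$ be the minimizer of $F$, let $F^\star=F(w^\star)$, and let $\Delta_t=\EE\|\wb^t-w^\star\|^2$. The heterogeneity gap is $\Gamma=F^\star-\sum_ip_i\min F_i\ge0$. Theorem~1 of \cite{hhfl} asserts that
\begin{equation}\label{eq:target}
\EE F(\wb^t)-F^\star\le\frac L2\,\frac{Z}{t+\alpha}\qquad\text{for all }t\ge0 .
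\end{equation}
Its statement has $Z=Z_+$, while its proof in \cite[Appendix~D]{hhfl} works with $Z=Z_-$, where
\begin{align*}
Z_\pm&=\max\Big\{\frac{\beta^2X}{b\pm1},\ \alpha\Delta_0\Big\},\\
X&=\sum_ip_i^2\sigma_i^2+6L\Gamma+2^{2G+1}H^2(GE+G-2)\big[(GE-1)+E^2(G-1)\big].
\end{align*}
We treat both versions.

\section{Proof Design}\label{sec:design}
Let $\Phi_i^t(x)=x-\eta_t\nabla F_i(x)$ be the noiseless update of client $i$. This map is a contraction, but its fixed point is the minimizer of $F_i$, which may be far from $w^\star$. However, $\nabla F(w^\star)=0$ says that $w^\star$ is fixed \emph{on average}:
\begin{equation}\label{eq:fixed}
\sum_ip_i\Phi_i^t(w^\star)=w^\star .
\end{equation}
Up to noise, the next error of the virtual model is therefore an average of the differences $\Phi_i^t(w_i^t)-\Phi_i^t(w^\star)$. Each difference contracts, however heterogeneous the losses are.

What remains is the mean squared distance of the clients from $w^\star$. It splits exactly by the variance identity
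\begin{equation}\label{eq:var}
\sum_ip_i\|w_i^t-z\|^2=\|\wb^t-z\|^2+\sum_ip_i\|w_i^t-\wb^t\|^2\qquad(z\in\mathbb{R}^d),
\end{equation}
which holds because $\sum_ip_i(w_i^t-\wb^t)=0$. For $z=w^\star$, the two terms on the right are the current error and the client drift.

\section{Performance Analysis}\label{sec:analysis}
We first prove the bound and then compare the argument with existing ones. Assumptions 1--4 and \eqref{eq:rate} are in force throughout. By Assumption~4, all iterates have finite second moments.

\subsection{Convergence Analysis}
\subsubsection{Local Update of a Client}
The first lemma is a textbook fact about a single function (cf.\ \cite[Sec.~2.1]{nesterov}). For twice differentiable $F_i$, it just says that $I-\eta_t\nabla^2F_i$ has its eigenvalues in $[0,1-\eta_t\mu]$.

\begin{lemma}\label{lem:contract}
For all $x,y\in\mathbb{R}^d$, we have $\|\Phi_i^t(x)-\Phi_i^t(y)\|\le(1-\eta_t\mu)\|x-y\|$.
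\end{lemma}
\noindent\textit{Proof:} See Appendix~A.\hfill$\blacksquare$

\subsubsection{Virtual Global Model and Client Drift}
Aggregation preserves the weighted mean. It also forms only convex combinations, so it cannot leave a ball that contains all client models. These two observations give the second lemma.

\begin{lemma}\label{lem:agg}
Let $V_t=\EE\sum_ip_i\|w_i^t-\wb^t\|^2$ and $\rho=(GE-1)(1+G/2)$. Then
\[
\wb^{t+1}=\sum_ip_iv_i^{t+1}\qquad\text{and}\qquad V_t\le\eta_t^2\rho^2H^2 .
\]
\end{lemma}
\noindent\textit{Proof:} See Appendix~B.\hfill$\blacksquare$

\subsubsection{Upper Bound}
The next step takes the place of the perturbed descent lemma.

\begin{corollary}\label{cor:step}
Let $\sigma^2=\sum_ip_i^2\min\{\sigma_i^2,H^2\}$ and $Y=\sigma^2+\rho^2H^2$. Then
\[
\Delta_{t+1}\le(1-\eta_t\mu)^2\Delta_t+\eta_t^2Y .
\]
\end{corollary}
\noindent\textit{Proof:} By Lemma~\ref{lem:agg} and \eqref{eq:fixed},
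\begin{equation}\label{eq:key}
\wb^{t+1}-w^\star=\sum_ip_i\big[\Phi_i^t(w_i^t)-\Phi_i^t(w^\star)\big]-\eta_t\sum_ip_i\varepsilon_i^t .
\end{equation}
Given the history, the first sum is fixed and the $\varepsilon_i^t$ are centered and independent. The noise thus adds exactly $\eta_t^2\sum_ip_i^2\EE\|\varepsilon_i^t\|^2$ to the second moment. This is at most $\eta_t^2\sigma^2$, by Assumption~3 and because $\EE\|\varepsilon_i^t\|^2\le\EE\|g_i^t\|^2\le H^2$. Jensen's inequality, Lemma~\ref{lem:contract}, and \eqref{eq:var} now give
\begin{equation}\label{eq:step}
\Delta_{t+1}\le(1-\eta_t\mu)^2\,\EE\sum_ip_i\|w_i^t-w^\star\|^2+\eta_t^2\sigma^2
=(1-\eta_t\mu)^2(\Delta_t+V_t)+\eta_t^2\sigma^2 .
\end{equation}
Finally, $(1-\eta_t\mu)^2V_t\le\eta_t^2\rho^2H^2$ by Lemma~\ref{lem:agg}.\hfill$\blacksquare$

\begin{theorem}\label{thm:main}
Under Assumptions 1--4 and \eqref{eq:rate}, the bound \eqref{eq:target} holds with $Z=Z_0$, where
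\[
Z_0=\max\Big\{\frac{\beta^2Y}{c},\ \alpha\Delta_0\Big\},\qquad
c=2b-1-\frac{b^2-1}{\alpha}-\frac1{\alpha(\alpha+1)}\ \ge\ b-\frac1{20}.
\]
Moreover:
\begin{enumerate}
\item[(a)] $Z_0\le Z_-$, so \eqref{eq:target} always holds with $Z=Z_-$.
\item[(b)] If $GE\ge2$ or $c\ge b+1$, then $Z_0\le Z_+$, so \eqref{eq:target} holds with $Z=Z_+$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix~C.\hfill$\blacksquare$

\medskip
\noindent\textbf{Remark 1.} Part (a) is the theorem as derived in \cite{hhfl}, and part (b) is the theorem as printed there. Part (b) omits only the case $E=G=1$ with $c<b+1$, in which HHFL is ordinary minibatch stochastic gradient descent (SGD). Section~\ref{sec:example} gives a counterexample to the printed version for every such choice of $\alpha$ and $b$.

\medskip
\noindent\textbf{Remark 2.} Unlike $X$, the constant $Y$ contains neither $\Gamma$ nor an exponential in $G$. For $E=G=5$, the default setting in the experiments of \cite{hhfl}, the drift term falls from $7{,}110{,}656\,H^2$ to $7{,}056\,H^2$. The bound does not depend on the sets $S_i$, so it applies equally to HFL and does not rank the two architectures.

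\subsection{Comparison with Existing Proofs}
\subsubsection{The One-Step Estimate}
Lemma~1 of \cite{li}, on which \cite{hhfl} relies, expands the squared error and bounds the squared gradients by local loss gaps. It splits the cross term, applies strong convexity and Young's inequality, and moves the losses from $w_i^t$ to $\wb^t$ with a second use of Young's inequality. The remaining terms are absorbed using $\Gamma$ and the step-size condition.

The shortest variants known to us combine several of these moves into a three-point inequality \cite[Lemma~5]{scaffold}, \cite[Lemma~1]{field}. They still produce an inner product, a squared step, and a loss gap that must be balanced against one another. None of these terms occurs in \eqref{eq:key}--\eqref{eq:step}. The drift enters through an equality, and loss values are used only in the single-function Lemma~\ref{lem:contract} and in the final passage from $\Delta_t$ to $F$.

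The longer route can yield more than \eqref{eq:target} asks for. Refined descent lemmas multiply $V_t$ by $O(\eta_tL)$, which leads to linear speedup in the number of clients \cite{qu,koloskova}. Neither the theorem of \cite{hhfl} nor Theorem~\ref{thm:main} makes that claim.

\subsubsection{The Aggregation Estimates}
In \cite{hhfl}, preservation of the mean is checked in three cases by following the coefficient of each client. The drift is bounded by estimating every jump $w_i^t-v_i^t$ caused by aggregation, and one inequality in that estimate is justified only informally. Here the mean is preserved by an interchange of two sums. The jumps are never estimated, because aggregation cannot increase the largest distance from the last cloud model.

\section{Evaluation on an Exactly Solvable Instance}\label{sec:example}
This section shows that the condition in Theorem~\ref{thm:main}(b) cannot be removed.

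\noindent\textbf{Setup:} Fix $b>1$ and $\alpha\ge4b$. Take $K=N=E=G=d=1$ and $\beta=b$. Let $F(w)=w^2/2$ and $g^t=w^t-\xi^t$, where the $\xi^t$ are independent uniform signs. Then $L=\mu=\sigma_1=1$, $\Gamma=0$, and $X=1$. Start from $w^0=b/\sqrt{(b+1)\alpha}<1$, so that $Z_+=\alpha\Delta_0=b^2/(b+1)$. The iterates $w^{t+1}=(1-\eta_t)w^t+\eta_t\xi^t$ stay in $[-1,1]$. Hence all hypotheses hold with $H=2$.

\noindent\textbf{Result:} Here $\EE F(\wb^t)-F^\star=\Delta_t/2$, and
\[
\Delta_1=\Big(1-\frac b\alpha\Big)^2\frac{Z_+}{\alpha}+\frac{(b+1)Z_+}{\alpha^2}
=\frac{Z_+}{1+\alpha}+\frac{(b+1-c)Z_+}{\alpha^2}.
\]
Thus \eqref{eq:target} with $Z=Z_+$ fails at $t=1$ whenever $c<b+1$. For example, $b=2$ and $\alpha=8$ give $\Delta_1=5/32>4/27=Z_+/(1+\alpha)$.

\section{Related Work}\label{sec:related}
\noindent\textbf{Descent-Based Analyses:} The virtual average, and the idea of measuring drift from the last synchronized model, are taken from Stich \cite{stich} and Li \emph{et al.} \cite{li}. The closing induction is the classical one for SGD \cite{nemirovski,li}. Later descent-based analyses sharpen the rates or weaken the assumptions \cite{scaffold,qu,field}, and also cover partial mixing between global averages \cite{koloskova,chen}. Overlapping ESs without a CS are studied in \cite{fedmes,msfedavg}. The HHFL algorithm, the bound \eqref{eq:target}, and the fact that HHFL preserves the weighted mean are due to Liu \emph{et al.} \cite{hhfl}.

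\noindent\textbf{Contraction-Based Analyses:} The closest work in method is that of Malinovsky \emph{et al.} \cite{malinovsky}, who view the optimum as a fixed point of an average of local operators, as in \eqref{eq:fixed}. They and Mangold \emph{et al.} \cite{mangold} use the contractivity of local updates and of their averages with a constant step size. They show convergence to a limit that depends on the step size, and then bound its bias. Larsson and Michelusi \cite{larsson} develop a general contraction framework for decentralized gradient methods, including noise and varying step sizes. We claim none of these ingredients as new. Our contribution is to apply the contraction at every step to the unequal client models and to close the estimate with \eqref{eq:var}. This gives a recursion for the distance to $w^\star$ itself, so there is no biased limit to construct or track.

\section{Conclusion}\label{sec:conclusion}
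The convergence theorem for HHFL follows from the contraction of a gradient step, Jensen's inequality, and the variance identity. The architecture matters only through three properties: aggregation takes fixed convex combinations, it preserves the weighted mean, and it makes all clients agree every $GE$ steps. The same proof and constant therefore apply to any aggregation scheme with these properties.

\appendices
\section{Proof of Lemma~\ref{lem:contract}}
This is the standard co-coercivity argument. Write $\Phi=\Phi_i^t$ and $q=1-\eta_t\mu>0$. Then $\Phi=\nabla\phi$ for $\phi=\frac12\|\cdot\|^2-\eta_tF_i$. Since $\eta_tL\le1$, Assumptions 1 and 2 give
\[
0\le B(z,x):=\phi(z)-\phi(x)-\langle\Phi(x),z-x\rangle\le\frac q2\|z-x\|^2\qquad\text{for all }x,z .
\]
With $u=\Phi(x)-\Phi(y)$ and $z=x-u/q$, we get
\[
0\le B(z,y)=B(z,x)+\langle u,z-x\rangle+B(x,y)\le-\frac{\|u\|^2}{2q}+\frac q2\|x-y\|^2 .
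\]
Hence $\|u\|\le q\|x-y\|$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:agg}}
\emph{Mean.} Give each link $(i,n)$ with $n\in S_i$ the weight $p_i/|S_i|$. These weights add up to $p_i$ at client $i$ and to $\lozenge_n$ at ES $n$, so $\sum_n\lozenge_n=1$. At an aggregation step, summing over links gives
\[
\sum_ip_iv_i^{t+1}=\sum_n\lozenge_nw_{(n)}^{t+1}=\sum_ip_iw_i^{t+1},
\]
where cloud aggregation, if it occurs, leaves the middle sum unchanged. At other steps $w_i^{t+1}=v_i^{t+1}$.

\emph{Drift.} Let $t_0=GE\lfloor t/(GE)\rfloor$ and $R_r=\max_i(\EE\|w_i^r-\wb^{t_0}\|^2)^{1/2}$ for $r\ge t_0$. All clients agree at step $t_0$, so $R_{t_0}=0$. Each $w_i^{r+1}$ is a convex combination, with deterministic weights, of the vectors $w_j^r-\eta_rg_j^r$. The triangle inequality in $L^2$ therefore gives $R_{r+1}\le R_r+\eta_rH$. For $k\le t$ we have $\eta_{t-k}/\eta_t=1+k/(t-k+\alpha)\le1+k/E$. Using \eqref{eq:var} with $z=\wb^{t_0}$, we conclude that
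\[
\sqrt{V_t}\le R_t\le H\sum_{k=1}^{t-t_0}\eta_{t-k}\le\eta_tH\sum_{k=1}^{GE-1}\Big(1+\frac kE\Big)=\eta_t\rho H .\tag*{$\blacksquare$}
\]

\section{Proof of Theorem~\ref{thm:main}}
\emph{The bound.} Since $b>1$, the function
\[
\psi(s)=\frac{s^2}{s+1}-\frac{(s-b)^2}{s}=2b-1-\frac{b^2-1}{s}-\frac1{s(s+1)}
\]
is increasing for $s>0$. Also $c=\psi(\alpha)\ge2b-1-(b-1)-\frac1{20}=b-\frac1{20}$, because $\alpha\ge4b\ge\max\{b+1,4\}$.

We show by induction that $\Delta_t\le Z_0/(t+\alpha)$. This holds for $t=0$ by the definition of $Z_0$. Suppose it holds for $t$, and let $s=t+\alpha$. Since $\beta^2Y\le cZ_0\le\psi(s)Z_0$, Corollary~\ref{cor:step} gives
\[
\Delta_{t+1}\le\frac{Z_0}{s^2}\Big[\frac{(s-b)^2}{s}+\psi(s)\Big]=\frac{Z_0}{s+1}.
\]
Averaging Assumption~1 over $i$ at $x=w^\star$ gives $\EE F(\wb^t)-F^\star\le\frac L2\Delta_t$. This proves \eqref{eq:target} with $Z=Z_0$.

\emph{The constants.} Put $A=4^G(GE-1)^2H^2$. Since $\Gamma\ge0$, $G\ge1$, and $1+G/2\le\frac34\,2^G$, we have
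\[
X\ge\sigma^2+2A\qquad\text{and}\qquad Y\le\sigma^2+\tfrac9{16}A .
\]
Thus $Y\le X$. As $c\ge b-1$, this proves (a). It also proves (b) when $c\ge b+1$.

If $GE\ge2$, then $\sigma^2\le H^2\le A/4$, so $\frac52Y\le\sigma^2+(\frac38+\frac{45}{32})A\le X$. Also $\frac52c\ge\frac52b-\frac18\ge b+1$. Hence $Y/c\le X/(b+1)$, which proves (b).\hfill$\blacksquare$

\end{document}
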